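# Averaging Time of Broadcast Sum-Weight Gossip on Arbitrary Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** BWGossip computes the exact average of sensor measurements using broadcasts and no feedback. Each estimate is a ratio with a random weight as denominator, and small weights have been the obstacle to sharp finite-time guarantees. We consider any connected undirected network of $N$ sensors with reliable links and independent Poisson clocks of equal rate. We prove that the normalized equilibrium weights have a second moment and a negative moment bounded by universal constants, whatever the size and the degrees. We deduce that the worst per-sensor averaging time, with estimates read at wake-up times, is within universal constant factors of the uniform mixing time of the associated random walk. For simultaneous accuracy of all sensors, the same holds up to an additive term $O(\log^8N)$. The main tool is an unweighted resolvent inequality for reversible Markov chains.

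## I. Introduction

A designer of a sensor network needs to know how long an averaging protocol must run. For pairwise Random Gossip, Boyd *et al.* [1] answered this question in terms of a random walk on the network. Pairwise exchanges need feedback, however, and do not exploit the fact that a wireless transmission reaches all neighbors. Plain broadcast averaging [2] avoids feedback but does not preserve the average.

The Sum-Weight, or push-sum, scheme [3], [4] restores exactness by carrying a second variable. Iutzeler, Ciblat and Hachem [5] combined it with broadcasting to obtain *BWGossip*, and bounded the decay exponent of the squared error along a random sequence of times. Their lower bound on the weights is exponentially small in a power of $N$, and they point out that the weights keep them from bounding the mean squared error. Later work identified the almost sure exponent [6] and gave computable bounds on it [7]–[9]. These asymptotic results do not say when the estimates become accurate. The difficulty is greatest on irregular networks, since a sensor of degree $d$ keeps only a fraction $1/(d+1)$ of its weight when it speaks.

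This paper determines the averaging time of BWGossip on connected undirected graphs, for reliable links and unit-rate Poisson clocks. Let $\boldsymbol\pi$, $\gamma$ and $t_{\rm mix}(\varepsilon)$ be the stationary law, spectral gap and uniform mixing time of the associated random walk. Our results are the following, and all constants are universal.

- The equilibrium weight of sensor $j$, divided by $N\pi_j$, has second moment at most $200$ and a bounded negative moment (Theorem 1).
- For $\varepsilon\le1/4$, consider the time after which a given sensor is $\varepsilon$-accurate at all its wake-ups, with probability $1-\varepsilon$. For the worst sensor, this time is of order $t_{\rm mix}(\varepsilon)$. Requiring all sensors to be accurate together adds at most $O(\min\{\gamma^{-1}\log N,\log^8N\})$ to the upper bound (Theorem 2).
- After a constant number of mixing times, the mean squared error of each sensor is at most $Ce^{-c\gamma t}$ for measurements bounded by one (Theorem 3).

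Broadcasting is essential here: the analogous statement for push-sum with one random recipient already fails on a star.

Section II describes the model. Section III analyzes the weights and the contraction, and then proves the theorems. Section IV relates them to earlier work, and Section V concludes. Two technical lemmas are proved in the appendices.

## II. Model and Assumptions

### A. Network model

We make the following assumptions throughout.

**(A1)** The network is a fixed, simple, connected, undirected graph with $N\ge2$ nodes. Every broadcast reaches all neighbors instantly.

**(A2)** The sensors wake up at the rings of independent Poisson clocks of rate one.

A time $t$ thus corresponds to $Nt$ broadcasts on average. Let $A$ be the adjacency matrix and $D=\operatorname{diag}(d_1,\dots,d_N)$ the degree matrix. Set
$$
W=(I+D)^{-1}(I+A),\qquad Q=W-I,\qquad H_t=e^{tQ},\qquad \pi_i=\frac{d_i+1}{\sum_k(d_k+1)} .
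$$
The matrix $W$ is stochastic and reversible with respect to $\boldsymbol\pi$. Its entries are at most $1/2$, and $\pi_i\ge2/N^2$. The eigenvalues of $-Q$ lie in $[0,2]$, and $\gamma$ is the smallest positive one. Define
$$
\delta(t)=\max_{i,j}\left|\frac{H_t(i,j)}{\pi_j}-1\right|,\qquad t_{\rm mix}(\varepsilon)=\min\{t:\delta(t)\le\varepsilon\},\qquad T=t_{\rm mix}(1/4).
$$
By the spectral decomposition, the maximum is attained on the diagonal, $\delta(t)\ge e^{-\gamma t}$, and $\delta(t+s)\le e^{-\gamma s}\delta(t)$. Also $H_T(i,i)\ge e^{-T}$. For $\varepsilon\le1/4$ these facts give
$$
\max\{T,\gamma^{-1}\log(1/\varepsilon)\}\le t_{\rm mix}(\varepsilon)\le T+\gamma^{-1}\log(1/\varepsilon), \tag{1}
$$
$$
\gamma T\ge1,\qquad \tfrac12\log N\le T\le\gamma^{-1}\log(2N^2). \tag{2}
$$

### B. The algorithm and its averaging times

Sensor $i$ stores a sum $s_i$ and a weight $w_i$, initialized to its measurement $x_i(0)$ and to $1$. On waking up, it divides both by $d_i+1$ and broadcasts the result. Each neighbor adds the received pair to its own. The estimate of $x_{ave}=N^{-1}\sum_ix_i(0)$ is $x_i(t)=s_i(t)/w_i(t)$.

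Let $K_i=I+e_ie_i^\top Q$. Let $P(s,t)$ be the product of these matrices, from left to right, over the rings in $(s,t]$, and put $P(t)=P(0,t)$. Then $s(t)^\top=x(0)^\top P(t)$ and $w(t)^\top=\mathbf 1^\top P(t)$. The worst relative error of sensor $j$ over nonnegative inputs is
$$
\operatorname{err}_j(t)=\max_i\left|\frac{NP_{ij}(t)}{w_j(t)}-1\right| .
$$
For inputs of any sign, $|x_j(t)-x_{ave}|\le\operatorname{err}_j(t)\,N^{-1}\sum_i|x_i(0)|$.

A ring of $j$ multiplies column $j$ of $P$ by a positive scalar, so it leaves $\operatorname{err}_j$ unchanged. New estimates are convex combinations of old ones, so $\max_j\operatorname{err}_j(t)$ is nonincreasing [5]. With $\sup\emptyset=0$, put
$$
\tau_j(\varepsilon)=\sup\{t: j\text{ rings at }t\text{ and }\operatorname{err}_j(t)>\varepsilon\},\qquad
\tau(\varepsilon)=\inf\{t:\max_j\operatorname{err}_j(t)\le\varepsilon\}.
$$
As in [1], we use one parameter for both accuracy and confidence. The *local* and *network* averaging times are
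$$
T_{\rm loc}(\varepsilon)=\inf\{t:\max_j\mathbb P[\tau_j(\varepsilon)>t]\le\varepsilon\},\qquad
T_{\rm net}(\varepsilon)=\inf\{t:\mathbb P[\tau(\varepsilon)>t]\le\varepsilon\}.
$$
Clearly $T_{\rm loc}\le T_{\rm net}$.

### C. Notations

The letters $c,C$ denote positive universal constants, which may change between occurrences. We write $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ for the norms and inner product weighted by $\boldsymbol\pi$, and $|\cdot|_p$ for unweighted norms. Let $\mathcal E(f)=-\langle f,Qf\rangle$ and $\operatorname{osc}f=\max f-\min f$.

The *dual process* $f_t\in\mathbb R^N$ replaces $f$ by $K_kf$ at each ring of $k$. In other words, coordinate $k$ becomes $(Wf)(k)$. Reversing the order of the rings shows that, for fixed $t$,
$$
P(t)f_0\ \text{ has the same law as }\ f_t. \tag{3}
$$
This is the classical duality between the potlatch and smoothing processes [10], [11]. We put $M_t=\boldsymbol\pi^\top f_t$.

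A *token* follows a Markov chain $(Y_n)$ with transition matrix $W$, independent of the clocks. It waits at $Y_n$ until that node rings and then moves to $Y_{n+1}$. Its number of moves $\nu(t)$ is a unit-rate Poisson process. Given the clocks, a token started at $i$ is at $k$ at time $t$ with probability $P_{ik}(t)$.

## III. Mathematical Results

### A. Preliminary results

**Lemma 1.** *For every $f_0\in\mathbb R^N$ and $t>0$, the following hold.*

1. *$\max f_t$ is nonincreasing, $\min f_t$ is nondecreasing, $M_t$ is a bounded martingale, and $\mathbb E\|f_t\|_1\le\|f_0\|_1$.*
2. *The vector $\sigma_k(t)=\pi_k(Qf_t)(k)$ satisfies $\sigma(t)^\top=\sigma(0)^\top P(t)$. Hence $\|Qf_t\|_1$ is nonincreasing and bounds all later jumps of $M$.*
3. *$\mathbb E\|Qf_t\|_1\le Ct^{-1/3}\|f_0\|_1$.*
4. *$\mathbb E\,\mathcal E(f_t)\le C\|f_0\|_2^2/t$ and $\mathbb E\|Qf_t\|_1\le C\|f_0\|_2/t$.*
5. *$\mathbb E\|f_t-H_tf_0\|_2^2\le\mathcal E(f_0)$.*
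6. *$\mathbb E\|f_t-M_t\mathbf 1\|_2^2\le3e^{-2\gamma t/3}\|f_0\|_2^2$.*

The proof is in Appendix A. As in [5], we treat the weights and the contraction separately.

### B. Analysis of the weights

Spectral theory controls $Q$ in the norm weighted by $\boldsymbol\pi$. The fluctuations of an individual weight involve an unweighted norm, and converting between the two costs a ratio of degrees. The next inequality avoids this loss.

**Lemma 2.** *Let $Q$ generate a finite Markov chain that is reversible with respect to a positive vector $\boldsymbol\pi$. For real $\omega\ne0$, let $R=R(\omega)=\mathrm i\omega(\mathrm i\omega I-Q)^{-1}$. Then*
$$
\sum_k|R_{jk}|^2\le1\qquad\text{for every }j.
$$

*Proof.* By conjugation we may assume $\omega>0$. By duality it suffices to show that $f=Rg$ satisfies $\max_k|f_k|^2\le\sum_k|g_k|^2$ for all $g\in\mathbb C^N$. Note that $Qf=\mathrm i\omega(f-g)$.

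Suppose the inequality fails. The intervals $[\,|f_k|^2-|g_k|^2,\,|f_k|^2\,]$ then have total length less than $\max_k|f_k|^2$. Choose $0<r<\max_k|f_k|$ with $r^2$ outside all of them. For every $k$,
$$
\text{either}\quad|f_k|<r\qquad\text{or}\qquad\ell_k:=\sqrt{|f_k|^2-r^2}>|g_k|, \tag{4}
$$
and the second case occurs at least once.

Identify $\mathbb C$ with the Euclidean plane, with dot product $z\cdot z'=\operatorname{Re}(\bar zz')$. Define a continuous map by $\Phi(z)=0$ for $|z|\le r$ and
$$
\Phi(\rho e^{\mathrm i\theta})=(\alpha+\mathrm i\beta)e^{\mathrm i\theta},\qquad \alpha=\frac{r\ell}{\rho},\quad\beta=\frac{\ell^2}{\rho},\quad\ell=\sqrt{\rho^2-r^2},\qquad\rho>r.
$$
Outside the disc, $|\Phi(z)|=\ell$ and $\Phi(z)\cdot\mathrm iz=\ell^2$. In the orthonormal polar frame, the symmetric part of the Jacobian is
$$
\begin{pmatrix}\alpha'&\frac12(\beta'-\beta/\rho)\\ \frac12(\beta'-\beta/\rho)&\alpha/\rho\end{pmatrix}
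=\frac{r}{\rho^2\ell}\begin{pmatrix}r^2&r\ell\\ r\ell&\ell^2\end{pmatrix},
$$
which is positive semidefinite. A segment meets the circle $|z|=r$ at most twice. Integrating along segments therefore gives $(\Phi(z)-\Phi(z'))\cdot(z-z')\ge0$ for all $z,z'$.

By reversibility,
$$
\sum_k\pi_k\,\Phi(f_k)\cdot(Qf)_k=-\frac12\sum_{k\ne l}\pi_kQ_{kl}\,(\Phi(f_k)-\Phi(f_l))\cdot(f_k-f_l)\le0 .
$$
But $Qf=\mathrm i\omega(f-g)$ and (4) show that the same sum is at least $\omega\sum_{|f_k|>r}\pi_k\ell_k(\ell_k-|g_k|)>0$. This is a contradiction. ∎

The map $\Phi$ is an infinitesimal expansive motion of the plane. Testing nonnegative edge weights against such a motion is an idea familiar from rigidity theory [12]. We will use Lemma 2 in the form
$$
|v^\top R|_2\le|v|_1 . \tag{5}
$$

**Lemma 3.** *For $Q=W-I$ and every $j$,* $\displaystyle\int_0^\infty|e_j^\top QH_t|_2^2\,dt\le1-\frac1{200}$.

*Proof.* The Fourier transform of $QH_t\mathbb 1_{\{t\ge0\}}$ is $R-I$, and
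$$
R-I=\frac{QR}{\mathrm i\omega}=\frac{WR-I}{1+\mathrm i\omega}. \tag{6}
$$
By Plancherel's theorem, the integral equals
$$
\frac1{2\pi}\int_{\mathbb R}\frac{1+|e_j^\top WR|_2^2-2\operatorname{Re}(WR)_{jj}}{1+\omega^2}\,d\omega .
$$
Let $m$ be the spectral measure of $-Q$ at $j$. Then $\operatorname{Re}(WR)_{jj}=\int\frac{(1-\lambda)\omega^2}{\omega^2+\lambda^2}\,m(d\lambda)$, so
$$
\frac1\pi\int_{\mathbb R}\frac{\operatorname{Re}(WR)_{jj}}{1+\omega^2}\,d\omega=\int\frac{1-\lambda}{1+\lambda}\,m(d\lambda)\ge\int\frac{1-\lambda}{2}\,m(d\lambda)=\frac{W_{jj}}2\ge0 .
$$
The cross term can thus be dropped. By (5), $|e_j^\top WR|_2\le1$. By (5) and (6), we also have $|e_j^\top WR|_2\le|e_j^\top W|_2+2/|\omega|$. Since $|e_j^\top W|_2^2\le1/2$, this gives $|e_j^\top WR|_2^2\le3/4$ for $|\omega|\ge14$. The integral is therefore at most $1-\arctan(1/14)/(4\pi)<1-1/200$. ∎

Define the normalized weights $u_j(t)=(\boldsymbol\pi^\top P(t))_j/\pi_j$.

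**Lemma 4.** *We have $\mathbb E\,u_j(t)^2\le200$ for all $j,t$. If $f_0\ge0$ and $M_0=1$, then $\mathbb EM_t^2\le200$ and*
$$
\mathbb P\big[\inf_tM_t\ge1/2\big]\ge1/800. \tag{7}
$$
*If moreover $\|Qf_0\|_1\le\rho$ with $0<\rho\le1$, then*
$$
\mathbb P\big[\sup_t|M_t-1|>1/2\big]\le2e^{-c/\sqrt\rho}. \tag{8}
$$

*Proof.* By reversibility, a ring of $i$ adds $u_iQe_i$ to $u$. Let $\tilde N_i$ be the compensated clock of $i$. Since $u(0)=\mathbf 1$,
$$
u(t)=\mathbf 1+\sum_i\int_0^tQH_{t-s}e_i\,u_i(s-)\,d\tilde N_i(s).
$$
For any fixed vector $\mu$ it follows that
$$
\operatorname{Var}(\mu^\top u(t))=\sum_i\int_0^t(\mu^\top QH_{t-s})_i^2\;\mathbb E\,u_i(s)^2\,ds. \tag{9}
$$
The number $B=\sup_{j,t}\mathbb E\,u_j(t)^2$ is finite because $u_j\le1/\pi_j$. Taking $\mu=e_j$ and using Lemma 3 gives $B\le1+(1-1/200)B$, so $B\le200$.

Now let $\mu_j=\pi_jf_0(j)$. By (3), $M_t$ has the law of $\mu^\top u(t)$. Convexity gives $\mathbb EM_t^2\le200$, and the same bound holds for the limit $M_\infty$. Let $S=\inf\{t:M_t<1/2\}$. Optional stopping gives $1\le\frac12+(200\,\mathbb P[S=\infty])^{1/2}$, which is (7).

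For an arbitrary $f_0$ we have $|\mu|_1=\|f_0\|_1$ and $|\mu^\top Q|_1=\|Qf_0\|_1$. Equations (5), (6), (9) and Plancherel's theorem give
$$
\mathbb E(M_\infty-M_0)^2\le\frac{200}{2\pi}\int_{\mathbb R}\min\Big\{2\|f_0\|_1,\frac{\|Qf_0\|_1}{|\omega|}\Big\}^2d\omega\le256\,\|f_0\|_1\|Qf_0\|_1. \tag{10}
$$
To prove (8), mark the successive times at which $M$ has moved by at least $32\sqrt\rho$ since the previous mark. Jumps are at most $\rho$, so $|M-1|\le33n\sqrt\rho$ up to the $n$-th mark. At a mark where $M\le3/2$, the next mark exists with conditional probability at most $1/2$. This follows from (10), Lemma 1(2) and Kolmogorov's maximal inequality. The probability in (8) is thus at most $2^{-\lfloor1/(66\sqrt\rho)\rfloor}$. ∎

One ring can divide $M$ by a number as large as a degree. To turn (7) into a degree-free tail bound, we must control these drops.

**Proposition 1.** *There is a universal $a\in(0,1/2)$ such that, if $f_0\ge0$ and $M_0=1$, then* $\mathbb E\big[\sup_tM_t^{-a}\big]\le C$.

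*Proof.* Write $\mu_k=\pi_kf_t(k)$, so that $M=\sum_k\mu_k$. A ring of $k$ replaces $\mu_k$ by $\sum_l\mu_lW_{lk}$. The new value is at most $M/2$. It is at least $\mu_i/(d_i+1)$ whenever $i=k$ or $i$ is a neighbor of $k$.

With $S$ as above, we first show that
$$
\mathbb P[S<\infty,\ M_S<\theta]\le C\theta,\qquad0<\theta\le1/16. \tag{11}
$$
Call a state *concentrated at $i$* if $M\ge1/2$ and $M-\mu_i<1/16$. Such an $i$ is unique and has $\mu_i>7/16$. Set $\beta_0=0$. Let $\alpha_n$ be the first time at or after $\beta_{n-1}$ at which the state is concentrated, say at $i$, and let $\beta_n$ be the next ring of $i$. During the *episode* $[\alpha_n,\beta_n)$, the mass $\mu_i$ keeps a constant value $m>7/16$.

*The expected number of episodes is bounded.* Let $o=M_{\beta_n-}-m$. If $o\ge1/8$, then $M_{\beta_n-}-M_{\alpha_n}>1/16$. Otherwise
$$
M_{\beta_n}\le o+\frac{m+o}2<\frac m2+\frac3{16}<M_{\alpha_n}-\frac1{32}.
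$$
In both cases $M$ moves by at least $1/32$ during $[\alpha_n,\beta_n]$. Doob's inequality and the orthogonality of martingale increments give
$$
\sum_n\mathbb P[\alpha_n<\infty]\le C\sum_n\mathbb E(M_{\beta_n}-M_{\alpha_n})^2\le C\,\mathbb EM_\infty^2\le C .
$$

*An episode rarely ends with a small mass.* Order $i$ and its neighbors by their first rings after $\alpha_n$. Given the past, the rank $L$ of $i$ is uniform on $\{1,\dots,d_i+1\}$. At time $\beta_n$, each of the first $L$ nodes has mass at least $m/(d_i+1)$. Hence $M_{\beta_n}\ge mL/(d_i+1)$, and $M_{\beta_n}<\theta$ has conditional probability at most $3\theta$.

If $M_S<\theta$, the state just before $S$ is concentrated, because a ring changes only one coordinate. Since $M>7/16$ during episodes, $S$ must be one of the times $\beta_n$. This proves (11).

It follows that $\mathbb E[M_S^{-1/2};S<\infty]\le C$. By Hölder's inequality and (7),
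$$
\mathbb E[M_S^{-a};S<\infty]\le C^{2a}(1-1/800)^{1-2a}=:\psi ,
$$
and $\psi<1$ for a small universal $a$. Let $S_0=0$, and let $S_{n+1}$ be the first time after $S_n$ at which $M<M_{S_n}/2$. The strong Markov property and linearity give $\mathbb E[M_{S_n}^{-a};S_n<\infty]\le\psi^n$. Summing over $n$ yields $\mathbb E\sup_tM_t^{-a}\le2^a/(1-\psi)$. ∎

### C. Analysis of the contraction

Call a nonzero vector $f\ge0$ *balanced* if $\max f\le2\min f$. A balanced state stays balanced. Hence
$$
q(t)=\sup_{f_0\ge0,\ f_0\ne0}\mathbb P[f_t\text{ is not balanced}]
$$
is nonincreasing and satisfies $q(s+t)\le q(s)q(t)$. We will use the following criterion. If $t\ge T$ and $f\ge0$ has mean $M=\boldsymbol\pi^\top f>0$, then $H_tf$ takes values in $[3M/4,5M/4]$. Any vector within uniform distance $M/12$ of a vector with values in this range is balanced.

The next lemma compares the random and mean dynamics in the uniform norm. It is proved in Appendix B.

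**Lemma 5.** *Let $t\ge T$ and $\ell>0$. There are nonnegative random variables $\Lambda,\Xi$, depending only on the clocks, such that almost surely, for all $f_0$,*
$$
\|f_{t+\ell}-H_tf_0\|_\infty\le\tfrac54\Lambda\|Qf_0\|_1+\Xi\|f_0\|_1,
$$
*and*
$$
\mathbb Ee^{\Lambda}\le Ne^{4\ell},\qquad\mathbb E\,\Xi\le2N^3\exp\Big(-\frac{\ell^2}{4(t+\ell)}\Big).
$$

Take $t=T$ and $\ell=29T$. By (2), $\mathbb E\Lambda\le CT$ and $\mathbb E\,\Xi\le2$. Thus $\mathbb E\|f_{30T}\|_\infty\le C(\|f_0\|_1+T\|Qf_0\|_1)$. Running the process for an initial time $T$ and applying items 3 and 4 of Lemma 1, we obtain, for every $f_0$,
$$
\mathbb E\|f_{31T}\|_\infty\le CT^{2/3}\|f_0\|_1, \tag{12}
$$
$$
\mathbb E\|f_{31T}\|_\infty\le C\|f_0\|_2. \tag{13}
$$

**Proposition 2.** *There is a universal $K$ such that, for all $s\ge0$ and all $f_0\ge0$ with $M_0=1$,*
$$
\mathbb E\operatorname{osc}f_{KT+s}\le Ce^{-\gamma s/3},\qquad q(KT+s)\le\frac CT\,e^{-c\gamma s}.
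$$

*Proof.* Since $\|f\|_2^2\le\|f\|_1\|f\|_\infty$, inequality (12) gives $\mathbb E\|f_{31T}\|_2\le CT^{1/3}$. Lemma 1(4) then gives $\mathbb E\sqrt{\mathcal E(f_{32T})}\le CT^{-1/6}$. By Lemma 1(5),
$$
f_{33T}=H_Tf_{32T}+h,\qquad\mathbb E\|h\|_2\le CT^{-1/6}.
$$
Evolve both summands with the same clocks for a further time $31T$. The first keeps its values in $[\frac34M_{32T},\frac54M_{32T}]$. By (13), the second becomes a vector $h'$ with $\mathbb E\|h'\|_\infty\le CT^{-1/6}$. Hence $\mathbb E\|f_{65T}\|_\infty\le C$. By Proposition 1, the probability that $f_{65T}$ is not balanced is at most
$$
\mathbb P[M_{32T}<T^{-1/12}]+\mathbb P[\|h'\|_\infty>T^{-1/12}/12]\le CT^{-a/12}.
$$
Submultiplicativity now gives
$$
q(65\lceil12/a\rceil T)\le C/T. \tag{14}
$$

Starting from time $65T$, apply Lemma 1(6) for a time $s$, and then apply (13) to the centered state. This yields
$$
\mathbb E\operatorname{osc}f_{96T+s}\le Ce^{-\gamma s/3}.
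$$
A state with $\operatorname{osc}f\le M/2$ is balanced. Splitting according to whether $M<e^{-\gamma s/6}$ and using Proposition 1 gives $q(96T+s)\le Ce^{-a\gamma s/6}$. Multiplying this bound by (14) completes the proof. ∎

A union bound over all sensors requires a smaller failure probability.

**Proposition 3.** *There is a universal $C_1$ such that $q(6t)\le1/N$ whenever $t\ge\max\{T,C_1\log^8N\}$.*

*Proof.* By choosing $C_1$ large, we may assume that $t$ exceeds any given universal constant. Put $\rho=t^{-1/4}$ and $\ell=t^{9/16}$. We run four consecutive stages, each of which fails with probability at most $CN^3e^{-ct^{1/8}}$.

*Stage 1.* Start from any nonzero nonnegative state. By (7) and Lemma 1(3), the inequality $\|Qf\|_1\le\rho M$ holds after a time $C\rho^{-3}$ with probability at least $1/1600$. There is room for $ct^{1/4}$ successive trials before time $t$. Stop at the first success and rescale so that $M=1$. By (8), except with probability $2e^{-ct^{1/8}}$, we have $1/2\le M\le3/2$ at all later times.

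*Stage 2.* Apply Lemma 5 for a time $t+\ell$. Except with the stated probability, $\Lambda\le5\ell$ and $\Xi\le1/24$. Then $\|f\|_\infty\le C(1+\ell\rho)\le Ct^{5/16}$. From then on, $\|f\|_2\le Ct^{5/32}$ as long as $M\le3/2$.

*Stage 3.* Run $\lfloor t^{1/8}\rfloor$ trials of length $t^{7/8}$. By Lemma 1(4), a trial that starts with $\|f\|_2\le Ct^{5/32}$ ends with $\|Qf\|_1\le Ct^{-23/32}$ with conditional probability at least $1/2$. Once obtained, this bound persists.

*Stage 4.* Let $f$ be the current state and $M$ its mean. Apply Lemma 5 again, with the same bounds on $\Lambda$ and $\Xi$. The final state is within uniform distance $Ct^{-5/32}+M/24\le M/12$ of $H_tf$, so it is balanced.

The four stages last at most $6t$ in total. Their total failure probability is at most $1/N$ when $C_1$ is large. ∎

### D. Final results

#### 1) Result on the weights

**Theorem 1.** *Under (A1) and (A2), $w_j(t)/(N\pi_j)$ converges in law to a random variable $U_j$ with*
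$$
\mathbb EU_j=1,\qquad\mathbb EU_j^2\le200,\qquad\mathbb EU_j^{-a}\le C,
$$
*where $a,C>0$ are universal. If the weights are initialized to $N\boldsymbol\pi$, then $w_j(t)/(N\pi_j)$ satisfies these bounds at every time.*

*Proof.* Take $f_0=e_j/\pi_j$. By (3), $w_j(t)/(N\pi_j)$ has the law of $N^{-1}\sum_if_t(i)$. By Lemma 1, this converges in probability to $M_\infty$. With the second initialization, the normalized weight is $u_j(t)$, which has the law of $M_t$. Lemma 4 and Proposition 1 give the bounds. ∎

#### 2) Results on the convergence speed

**Theorem 2.** *There are universal constants $c,C>0$ such that, under (A1) and (A2), for all $0<\varepsilon\le1/4$,*
$$
c\,t_{\rm mix}(\varepsilon)\le T_{\rm loc}(\varepsilon)\le C\,t_{\rm mix}(\varepsilon),
$$
$$
c\,t_{\rm mix}(\varepsilon)\le T_{\rm net}(\varepsilon)\le C\Big(t_{\rm mix}(\varepsilon)+\min\{\gamma^{-1}\log N,\ \log^8N\}\Big).
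$$

*Proof of the upper bounds.* Let $t=KT+s$ and $\Delta(t)=\sum_k\operatorname{osc}(P(t)e_k)$. Apply Proposition 2 to each $e_k/\pi_k$, and use (3) and $\gamma T\ge1$. This gives
$$
\mathbb E\Delta(t)+q(t)+\int_t^\infty q(r)\,dr\le Ce^{-c\gamma s}. \tag{15}
$$
Let $r\ge t$ and $v=P(t,r)e_j$, so that column $j$ of $P(r)$ is $P(t)v$. If $v$ is balanced, then
$$
\operatorname{osc}(P(t)v)\le\sum_k(v_k-\min v)\operatorname{osc}(P(t)e_k)\le\Delta(t)\min v .
$$
Every entry of $P(t)v$ is at least $\min v$. Therefore
$$
P(t,r)e_j\text{ balanced}\quad\Longrightarrow\quad\operatorname{err}_j(r)\le\Delta(t). \tag{16}
$$
The vector $v$ is unbalanced with probability at most $q(r-t)$, and a ring of $j$ does not affect whether it is balanced. The expected number of rings of $j$ after time $2t$ at which $v$ is unbalanced is thus at most $\int_t^\infty q$. Hence, for any $t'>0$,
$$
\mathbb P[\tau_j(\varepsilon)>2t]\le\frac{\mathbb E\Delta(t)}\varepsilon+\int_t^\infty q(r)\,dr,\qquad
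\mathbb P[\tau(\varepsilon)>t+t']\le\frac{\mathbb E\Delta(t)}\varepsilon+Nq(t').
$$
Choose $s=C\gamma^{-1}\log(1/\varepsilon)$ so that the right side of (15) is at most $\varepsilon^2/2$. By (1), the first inequality gives the bound on $T_{\rm loc}$. In the second, Propositions 2 and 3 give $Nq(t')\le\varepsilon/2$ for either of the choices
$$
t'=t+C\gamma^{-1}\log N,\qquad t'=t+6\max\{T,C_1\log^8N\}.
$$

*Proof of the lower bounds.* It suffices to treat $T_{\rm loc}$. Let $s$ satisfy $\mathbb P[\tau_j(\varepsilon)>s]\le\varepsilon$ for all $j$.

*Step 1: $s\ge\frac12\log N$.* As long as some $i\ne j$ has never rung, $P_{ij}=0$ and $\operatorname{err}_j\ge1$. If such an $i$ exists at time $s$, then $j$ rings before it with probability $1/2$. Hence $(1-e^{-s})^{N-1}\ge1/2$, which gives $e^s\ge(N-1)/\log2\ge\sqrt N$.

*Step 2: $s\ge c\gamma^{-1}\log(1/\varepsilon)$.* Choose $\varphi$ and $j$ with $Q\varphi=-\gamma\varphi$ and $\varphi_j=\|\varphi\|_\infty=1$. Let $p(r)=\mathbb P[\operatorname{err}_j(r)>\varepsilon]$. The expected number of inaccurate rings of $j$ in $(s,s+1]$ is $\int_s^{s+1}p(r)\,dr$. By Cauchy–Schwarz, it is at most $\sqrt{2\varepsilon}$. So there is $r\le s+1\le4s$ with $p(r)\le\sqrt{2\varepsilon}$.

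Put $f=P(r)e_j/\pi_j$ and $u=\boldsymbol\pi^\top f=u_j(r)$. Then $\mathbb E\langle f,\varphi\rangle=e^{-\gamma r}$, and $\langle f,\varphi\rangle\le u$ always. When $\operatorname{err}_j(r)\le\varepsilon$, we have $\|f-u\mathbf 1\|_\infty\le3\varepsilon u$, and so $\langle f,\varphi\rangle\le3\varepsilon u$. Lemma 4 gives
$$
e^{-\gamma r}\le3\varepsilon+\sqrt{200\,p(r)}\le40\,\varepsilon^{1/4}.
$$
Also, the nonnegative variable $u-\langle f,\varphi\rangle$ has mean at most $\gamma r$, and it is at least $u/4$ when $\operatorname{err}_j(r)\le\varepsilon$. By Proposition 1, for every $\theta>0$,
$$
1-2^{-1/2}\le1-p(r)\le C\theta^a+4\gamma r/\theta .
$$
A small universal $\theta$ gives $\gamma r\ge c$. Together with $\gamma r\ge\frac14\log(1/\varepsilon)-\log40$, this proves Step 2.

*Step 3: $s\ge cT$.* Put $b=8s\ge4\log N$ and fix any $j$. Let $F_i$ be the sum of $P_{ij}(r-)$ over the rings $r$ of $j$ in $(b,20b]$. On the event $\{\tau_j(\varepsilon)\le b\}$, which has probability at least $3/4$, we have $F_j\le\frac53\sum_i\pi_iF_i$. Moreover $\mathbb E\sum_i\pi_iF_i=19b\pi_j$.

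Start a token at $j$, and let $\nu'$ be an independent unit-rate Poisson process. Then
$$
F_j=\mathbb E\Big[\sum_{\nu(b)\le n<\nu(20b)}\mathbb 1_{\{Y_n=j\}}\,\Big|\,\text{clocks}\Big],\qquad
\int_{4b}^{5b}H_r(j,j)\,dr=\mathbb E\Big[\sum_{\nu'(4b)\le n<\nu'(5b)}\mathbb 1_{\{Y_n=j\}}\,\Big|\,\text{clocks}\Big].
$$
The second range of summation lies inside the first unless $\nu(b)>\nu'(4b)$ or $\nu'(5b)>\nu(20b)$. This exceptional event has probability at most $2e^{-b}$, by the bound $\mathbb P[X>X']\le\mathbb E\,2^{X-X'}$. Since $H_r(j,j)$ is nonincreasing in $r$, we get $bH_{5b}(j,j)\le F_j+Z$ for a variable $Z\ge0$. By Cauchy–Schwarz,
$$
\mathbb EZ\le\sqrt{b+b^2}\,\sqrt{2e^{-b}}\le2b/N^2\le b\pi_j .
$$
Taking expectations on $\{\tau_j(\varepsilon)\le b\}$ gives $H_{5b}(j,j)\le46\pi_j$. This holds for all $j$, so $\delta(40s)\le45$. Thus $T\le40s+\gamma^{-1}\log180\le Cs$ by Step 2.

Steps 2 and 3 and inequality (1) give $s\ge c\,t_{\rm mix}(\varepsilon)$. ∎

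Combining Theorem 2 with (1) and (2) gives two regimes in which the network time is determined up to universal constants.

**Corollary 1.** *Assume (A1), (A2) and $0<\varepsilon\le1/4$. If $\varepsilon\le1/N$, then $T_{\rm net}(\varepsilon)$ is of order $\gamma^{-1}\log(1/\varepsilon)$. If $T\ge\log^8N$, then $T_{\rm net}(\varepsilon)$ is of order $t_{\rm mix}(\varepsilon)$.*

Finally, we obtain a finite-time bound on the mean squared error.

**Theorem 3.** *Under (A1) and (A2), for every sensor $j$, every input and every $t\ge4KT$,*
$$
\mathbb E\,(x_j(t)-x_{ave})^2\le Ce^{-c\gamma t}\max_ix_i(0)^2 .
$$

*Proof.* The squared error is at most $4\min\{1,\operatorname{err}_j(t)\}\max_ix_i(0)^2$. By (15) and (16),
$$
\mathbb E\min\{1,\operatorname{err}_j(t)\}\le\mathbb E\Delta(t/2)+q(t/2)\le Ce^{-c\gamma t}. \qquad ∎
$$

## IV. Comparison with Existing Works

### A. Comparison with earlier Sum-Weight analyses

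The results of [5]–[7] and [9] cover much more general update matrices, while [8] gives cheaper bounds on transitive graphs. All of them concern the exponent as $t\to\infty$ on a fixed network. For that purpose, it is enough that the inverse weights grow subexponentially. Finite-time estimates appear in [13], and [14] bounds the time for information to reach every node. To our knowledge, no earlier result gives matching averaging-time bounds for BWGossip on general graphs, or weight bounds independent of both size and degrees.

Theorem 2 does not follow from the mean dynamics alone. Consider the asynchronous form of the protocol of [3], in which a waking sensor sends half of its pair to one uniformly chosen neighbor. On a star, the mean dynamics has uniform mixing time $O(\log N)$. Yet a given leaf receives nothing before time $t$ with probability $e^{-t/(N-1)}$, so the averaging time is at least $cN$. For BWGossip on a star with $N\ge3$, we have $\gamma=1/2$ and hence $T_{\rm net}(1/4)=O(\log N)$.

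### B. Comparison with Random Gossip

In our time unit, pairwise gossip has averaging time of order $\gamma_{RG}^{-1}\log(1/\varepsilon)$, where $\gamma_{RG}$ is the gap of its mean generator [1]. The Euclidean error criterion of [1] differs from ours by powers of $N$, which do not matter when $\varepsilon\le N^{-C}$. For uniformly chosen neighbors,
$$
\gamma=\min_f\frac{\sum_{\{i,j\}}(f_i-f_j)^2}{\min_z\sum_i(d_i+1)(f_i-z)^2},\qquad
\gamma_{RG}=\min_f\frac{\sum_{\{i,j\}}\frac12(d_i^{-1}+d_j^{-1})(f_i-f_j)^2}{\min_z\sum_i(f_i-z)^2},
$$
where $f$ is nonconstant and the numerators are sums over edges.

The two gaps are within a factor $2d_{\max}/d_{\min}$ of each other. By Corollary 1, on networks with comparable degrees, the advantage of BWGossip observed in [5] is at most a constant factor at high accuracy. On irregular networks it can be much larger. For two equal stars joined at their centers, every path has at most three edges, which gives $\gamma\ge c/N$. The test function equal to $\pm1$ on the two stars gives $\gamma_{RG}\le C/N^2$. Broadcasting then gains a factor at least $cN$.

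### C. Comparison with potlatch and DeGroot dynamics

The weights form a potlatch process, and the dual process is the asynchronous DeGroot dynamics. Spectral-gap bounds for these linear processes were proved by Banerjee and Burdzy [15] and by Elboim, Peres and Peretz [16]. The energy computations of Appendix A follow those papers. Renewal equations related to (9) are used on the torus in [15], and walks with shared clocks are studied in [16].

For i.i.d. initial opinions of unit variance, the bound of [16, Corollary 2.4] on the variance of the consensus is of order $\max_j\pi_j$. The variance equals $\sum_j\pi_j^2\,\mathbb EU_j^2$, so our second-moment bound determines it up to a constant:
$$
\sum_j\pi_j^2\le\operatorname{Var}(M_\infty)\le200\sum_j\pi_j^2 .
$$
That bound used only reversibility and $W_{ij}\le1/2$. The estimate therefore also holds for simple random walk on any finite connected graph of minimum degree at least two.

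## V. Conclusion

On any connected undirected network with reliable links and equal-rate Poisson clocks, the normalized equilibrium weights of BWGossip satisfy universal moment bounds. Its local averaging time is of the order of the uniform mixing time of the random walk. The network averaging time has the same order when $\varepsilon\le1/N$ or $T\ge\log^8N$. We do not know whether the additive term in Theorem 2 can be removed in the remaining cases. Directed links, link failures and unequal clock rates are not covered by our proofs.

## Appendix A: Proof of Lemma 1

*Items 1 and 2.* Updates are convex combinations, which gives the monotonicity of the extremes. A ring of $k$ changes $M$ by $\sigma_k$, and $\sum_k\sigma_k=0$, so $M$ is a martingale. Comparison with the process started from $|f_0|$ gives the bound on $\mathbb E\|f_t\|_1$.

The same ring changes $\sigma_l$ by $\pi_lQ_{lk}(Qf)(k)=\sigma_kQ_{kl}$. Thus $\sigma^\top$ becomes $\sigma^\top K_k$. Stochastic matrices do not increase $|\sigma|_1=\|Qf\|_1$.

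*Item 3.* Since $\sigma(0)^\top=\sum_j\pi_jf_0(j)\,e_j^\top Q$, it suffices to show that $\mathbb E|e_j^\top(W-I)P(t)|_1\le Ct^{-1/3}$ for $t\ge1$. Run two tokens along the same chain $(Y_n)$ with $Y_0=j$, starting from indices $0$ and $1$. Given the clocks, their positions have laws $e_j^\top P(t)$ and $e_j^\top WP(t)$. Once their indices agree, the tokens stay together. The quantity to be bounded is therefore at most twice the probability that the indices still differ at time $t$.

When the tokens occupy different nodes, the gap between their indices moves up or down by one, each at rate one. When they occupy the same node with different indices, they move together. The next position of the leading token is then a fresh sample, so they separate with probability at least $1/2$, because all entries of $W$ are at most $1/2$. Hence the successive gaps form a simple symmetric random walk started at $1$, and the conditional mean time between changes is at most $5/2$.

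This walk avoids zero for $m$ steps with probability at most $m^{-1/2}$. By Markov's inequality, the indices differ at time $t$ with probability at most $m^{-1/2}+5m/(2t)$. Take $m=\lceil t^{2/3}\rceil$.

*Items 4 and 6.* Write $\eta_k=(Qf)(k)$. A ring of $k$ changes $\mathcal E(f)$ by $-\pi_k(1+W_{kk})\eta_k^2$. So $\mathcal E(f_t)$ is nonincreasing, with drift at most $-\|Qf_t\|_2^2$, and
$$
\int_s^\infty\mathbb E\|Qf_r\|_2^2\,dr\le\mathbb E\,\mathcal E(f_s). \tag{17}
$$
The same ring changes $\|f-M\mathbf 1\|_2^2$ by $2\pi_k\eta_k(f(k)-M)+\pi_k(1-\pi_k)\eta_k^2$. Summing over $k$ gives a drift of at most $-2\mathcal E(f)+\|Qf\|_2^2$. Therefore $V=\|f-M\mathbf 1\|_2^2+\mathcal E(f)$ has drift at most $-2\mathcal E(f)$.

Since $V\le3\mathcal E(f)/\gamma$ and $V_0\le3\|f_0\|_2^2$, item 6 follows. The monotonicity of $\mathcal E$ gives $2t\,\mathbb E\,\mathcal E(f_t)\le3\|f_0\|_2^2$. Item 2 and (17) then give
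$$
\frac t2\,\mathbb E\|Qf_t\|_1^2\le\mathbb E\,\mathcal E(f_{t/2})\le\frac{3\|f_0\|_2^2}t,
$$
which completes item 4.

*Item 5.* We have
$$
f_t-H_tf_0=\sum_k\int_0^tH_{t-s}e_k\,(Qf_{s-})(k)\,d\tilde N_k(s).
$$
Since $\|H_{t-s}e_k\|_2^2\le\pi_k$, the second moment is at most $\int_0^t\mathbb E\|Qf_s\|_2^2\,ds$. Apply (17). ∎

## Appendix B: Proof of Lemma 5

Let $v(k)$ be the total variation of $s\mapsto f_s(k)$ on $[0,2\ell]$. Then $\|v\|_1$ is the sum of $|\sigma_k(s-)|$ over all rings $(k,s)$ in that interval. For a token started at $i$, let
$$
\Lambda_i=\mathbb E[\nu(2\ell)\mid\text{clocks}]=\sum_{(k,s)}P_{ik}(s-),
$$
where the sum is over the same rings, and put $\Lambda=\max_i\Lambda_i$. Lemma 1(2) gives $\|v\|_1\le\Lambda\|Qf_0\|_1$. Jensen's inequality gives $\mathbb Ee^\Lambda\le Ne^{2\ell(e-1)}\le Ne^{4\ell}$.

Now run a token backward in time. Extend the clocks to negative times, and let $Y_0=i$ and $t_0=t+\ell$. Let $t_{m+1}$ be the last ring of $Y_m$ strictly before $t_m$. The differences $t_m-t_{m+1}$ are i.i.d. exponential with mean one.

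Define $Z_m=f_{t_m-}(Y_m)$ while $t_m>0$, and keep $Z$ constant afterwards. If $t_{m+1}>0$, the update rule gives $Z_m=(Wf_{t_{m+1}-})(Y_m)$. Thus, given the clocks, $(Z_m)$ is a martingale bounded by $\|f_0\|_\infty$. Almost surely $Z_0=f_{t+\ell}(i)$.

Let $n$ be an independent Poisson variable of mean $t$. Then $Y_n$ is independent of the clocks and has law $H_t(i,\cdot)\le\frac54\boldsymbol\pi$. Consequently
$$
f_{t+\ell}(i)-(H_tf_0)(i)=\mathbb E[Z_n-f_0(Y_n)\mid\text{clocks}].
$$
The integrand has modulus at most $v(Y_n)$ if $0<t_n\le2\ell$, and at most $2\|f_0\|_\infty\le N^2\|f_0\|_1$ in any case. The claimed inequality therefore holds with
$$
\Xi=N^2\sum_i\mathbb P\big[t_n\notin(0,2\ell]\ \big|\ \text{clocks},\ Y_0=i\big].
$$
Finally, $X=t_0-t_n$ satisfies $\mathbb Ee^{\theta X}=\exp(t\theta/(1-\theta))$ for $\theta<1$. Chernoff's bound gives $\exp(-(\sqrt x-\sqrt t)^2)$ for the upper tail at $x\ge t$ and for the lower tail at $0\le x\le t$. Hence
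$$
\mathbb P[|X-t|\ge\ell]\le2\exp\Big(-\frac{\ell^2}{4(t+\ell)}\Big),
$$
which gives the bound on $\mathbb E\,\Xi$. ∎
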